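\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\obar}[1]{\overline{#1}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Uniform}{\textsf{Uniform$\pm$}}
\newcommand{\Exponential}{\textsf{Exponential$\pm$}}
\newcommand{\Limits}{\textsf{Limits$\pm$}}

\title{Random Mixed Weights Can Require Nearly Linear Precision\\
in Level-by-Level Weighted Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once a Boolean formula has been compiled into a decision diagram or a
d-DNNF, its weighted model count takes a linear number of arithmetic
operations. The true cost depends on how long the numbers must be. Bryant
showed that $O(\log n)$ bits suffice for $n$ variables when the weights are
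nonnegative. For weights of mixed sign he combined several number
representations, and found that short numbers usually suffice on benchmark
formulas with random weights.

We prove that no choice or combination of representations extends this
finding to all formulas. Consider any procedure that evaluates an ordered
decision diagram by passing information between adjacent levels, using any
encoding, any randomization, and any number of passes. On some diagram of
width at most $n$, it must pass $\Omega(n/\log^4 n)$ bits per node just to
find the sign of the count with probability $2/3$. This holds even when the
weights are drawn uniformly from $[-1,1]$ after the diagram is fixed. The
bound is unconditional and is tight up to the logarithmic factor.

For unrestricted algorithms we give conditional time bounds, on
decision-DNNF formulas of size $m$ with $n=m^{\gamma}$ variables, for fixed
$0<\gamma\le1$. Exact unweighted counting needs time $(mn)^{1-o(1)}$ under a
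hypothesis implied by the Orthogonal Vectors conjecture. Under the
nondeterministic version of that hypothesis, so does every error-free method
for finding the sign of a count with one negative weight.
\end{abstract}

\section{Introduction}

The weighted model count of a Boolean formula adds up, over all satisfying
assignments, the product of the weights of their literals. It is a standard
route to probabilistic inference~\cite{chavira}. Negative weights enter
through encodings of existential quantifiers~\cite{skolem} and of quantum
circuits~\cite{mei}. A common way to obtain the count is to compile the
formula into a decision diagram or a d-DNNF~\cite{map}, and then to perform
one addition or multiplication per node.

Bryant~\cite{bryant} asked what these operations cost when the result must
have a guaranteed accuracy. For nonnegative weights and a decision-DNNF
formula over $n$ variables, he proved that floating-point numbers with
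$O(D+\log n)$ bits give $D$ correct digits. For mixed weights he proposed a
hybrid method, which tries interval arithmetic at increasing precisions and
falls back on rational arithmetic. The fallback uses numbers whose length
grows linearly with $n$. In his experiments it was needed only for a minority
of instances. Uniformly random weights caused little loss of precision, and
serious losses appeared only under a distribution designed to provoke them.

This leaves a basic question. Is the gap between $\log n$ and $n$ bits a
defect of the representations that were tried, or is it inherent? Bryant
gives formulas that defeat floating-point numbers of sublinear length.
However, every intermediate value in those formulas is a sum of at most two
signed powers of ten, and so it has a short exact encoding. Randomization
gives further grounds for hope. Whether a count is zero can be tested modulo
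a random prime of $O(\log n)$ bits. Two parties can even compare $n$-bit
integers by exchanging $O(\log n)$ bits~\cite{nisan}. One might expect a
clever mix of intervals, residues, and repeated passes to be efficient on
every formula, at least for random weights.

Our main result, Theorem~\ref{thm:local}, rules this out. We allow an
evaluator to send arbitrary messages between adjacent levels of a decision
diagram, and we charge only for their length. For every polynomial width
$W\ge n$, finding the sign of the count requires $\Omega(n/\log^4 n)$ bits
per node on some diagram. The theorem covers all three of Bryant's mixed
weight distributions, where we take the two that model continuous
distributions without their rounding to nine decimals. Since $O(n)$ bits per
node suffice, this determines the precision needed up to logarithmic factors.

The difficulty is that random weights destroy the exact coincidences on which
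cancellation normally depends. We first show how to recover the constants
$\pm1$ from random weights, spending $O(r)$ variables for $r$ bits of
accuracy. This is too expensive to build $n$-bit integers accurately. We
therefore introduce a problem in which a table of numbers is read at many
scales, and each pair of scales whose product is too large cancels
separately. The scales then need only be roughly right. What survives is the
trace of a triangular matrix, and we prove that finding it requires
communicating a constant fraction of the table.

\begin{table}[t]
\caption{Lower bounds proved here, for formulas of size $m$ over $n$
variables. In the second and third rows, $n=m^\gamma$ for a fixed
$0<\gamma\le1$.}
\label{tab:results}
\begin{center}\small
\begin{tabular}{lllll}
\toprule
Method & Weights & Output & Lower bound & Assumption\\
\midrule
Level by level & Random, mixed & Sign & $n/\log^4 n$ bits per node & None\\
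Bounded error & All $1$ & Exact count & Time $(mn)^{1-o(1)}$ & Hypothesis A\\
Error-free & One $-1$, or \Limits & Sign & Time $(mn)^{1-o(1)}$ & Hypothesis B\\
Bounded error & \Uniform, \Limits & One digit & Max-plus hardness & (Reduction)\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Theorem~\ref{thm:local} concerns representations. It does not constrain an
algorithm that first analyzes the formula as a whole. For such algorithms we
obtain only conditional results, which Table~\ref{tab:results} summarizes.
They indicate that the running time of rational arithmetic is essentially
optimal, both for exact counts and for guaranteed accuracy with mixed weights.

Among earlier results, the closest to Theorem~\ref{thm:local} is that of
Hatami, Hosseini, and Lovett~\cite{hhl}. They show that the sign of a
three-dimensional integer inner product has linear randomized communication
complexity. Their inputs are exact long integers, which random weights do not
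supply cheaply. We use the standard discrepancy method~\cite{kn}; Sun and
Wang~\cite{sunwang} apply Fourier analysis in a related way to matrix problems
over finite fields. Demmel, Dumitriu, and Holtz~\cite{ddh} prove that some
polynomials cannot be evaluated accurately in one specific model of rounded
arithmetic. Our Theorems~\ref{thm:exact} and~\ref{thm:sign} adapt an idea of
Williams~\cite{williams}. He packs many evaluations into one polynomial, and
observes that a fast nondeterministic identity test would verify them all.
Theorem~\ref{thm:maxplus} uses the classical encoding of costs as
exponents~\cite{yuval}.

Section~\ref{sect:background} fixes the terminology, and
Section~\ref{sect:switch} extracts constants from random weights.
Section~\ref{sect:local} proves the main theorem. Section~\ref{sect:time}
treats unrestricted algorithms, and Section~\ref{sect:conclusion} lists what
remains open.

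\section{Formulas, Diagrams, and Weights}
\label{sect:background}

A formula is a directed acyclic graph built from literals, constants,
conjunctions, and disjunctions. Its \emph{size} is its number of nodes. It is
a \emph{d-DNNF} if the arguments of each conjunction share no variable and
the arguments of each disjunction share no model. It is a
\emph{decision-DNNF} if, in addition, each disjunction is a \emph{test}
$(\obar{x}\land\phi_0)\lor(x\land\phi_1)$. It is \emph{smooth} if the
arguments of each disjunction mention the same variables, once the constant
false has been removed by propagation.

Given literal weights $w(x)$ and $w(\obar{x})$, we write $w(\phi)$ for the
weighted count. For a smooth d-DNNF that mentions every variable, it is
obtained by multiplying at conjunctions and adding at disjunctions. An
estimate has \emph{$D$ digits} if its relative error is at most $10^{-D}$. One
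digit determines the sign. Logarithms written $\log$ have base 2, and
$\tilde O$ hides polylogarithmic factors.

A \emph{diagram} over $x_1,\ldots,x_n$ has nodes arranged in levels
$0,\ldots,n$. Level $0$ holds the root, and level $n$ holds one accepting
node. Each node of level $j-1$ tests $x_j$, and each outcome either rejects or
leads to a node of level $j$. We call the table of these outcomes \emph{layer}
$j$. The \emph{width} is the largest number of nodes in a level. Thus a
diagram is an ordered binary decision diagram that skips no variable and need
not be reduced. It is also a smooth decision-DNNF.

One family of diagrams will be used throughout. Take $\ell$ variables, read in
the order $z_{\ell-1},\ldots,z_0$. Let $E_j$ be the set of the $2^j$
assignments whose first $1$ occurs at $z_j$. For an integer $0\le X<2^\ell$,
the diagram $\Num(X)$ accepts the union of those $E_j$ for which bit $j$ of
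$X$ is $1$. It has width 2 and exactly $X$ models.

Random weights are obtained by drawing the pair $(w(\obar{x}),w(x))$ from a
distribution $\mu$, independently for each variable. We call $\mu$
\emph{admissible} if it is of one of two kinds:
\begin{itemize}
\item \emph{Continuous.} The pair is a nonzero vector whose direction has a
bounded density on the circle, and $\mu$ is unchanged by negating $w(x)$.
Examples are independent standard Gaussian weights and independent weights
uniform on $[-1,1]$. We call the latter \Uniform. More generally, the two
weights may be independent with any bounded symmetric density of bounded
support. This includes the unrounded form of Bryant's \Exponential.
\item \Limits. Each weight is chosen uniformly from
$\{\pm10^{-9},\pm10^{9}\}$, conditioned on $w(x)+w(\obar{x})\ne0$. This is the
distribution that Bryant designed to cause cancellation.
\end{itemize}

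\section{Obtaining Constants from Random Weights}
\label{sect:switch}

A \emph{switch} is a diagram, over its own block of variables, whose last
level has two nodes called exits $0$ and $1$. Let $a$ and $b$ be the total
weights of the assignments that reach these exits. A switch can stand in for
a variable $x$ of a smooth formula: we replace each test of $x$ by a copy of
the switch. The new count equals the old count with $w(\obar{x})=a$ and
$w(x)=b$.

\begin{lemma}
\label{lem:switch}
For each admissible $\mu$ there is a constant $C$ with the following property.
For every integer $r\ge1$ and target $s\in\{+1,-1\}$, there is a switch of
width at most $C$ over at most $Cr$ variables such that, with probability at
least $1-2^{-r}$,
\[
a\ne0\qquad\text{and}\qquad |b/a-s|\le2^{-r}.
\]
For \Limits, the last condition can be replaced by $b/a=s$.
\end{lemma}

We say that such a switch has \emph{accuracy} $r$.

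\begin{proof}
Write $P=a+b$ and $Q=a-b$, and let $y=Q/P$ when $P\ne0$. A single variable is
a switch. We combine switches by running them in sequence on disjoint blocks,
in one of three ways.
\begin{enumerate}
\item \emph{Parity} takes the exclusive-or of the exits. This multiplies the
values $P$ and multiplies the values $Q$. The width at most doubles, however
many switches are combined.
\item \emph{Agreement} of two switches rejects unless their exits are equal,
and takes the common exit. This multiplies the values $a$ and multiplies the
values $b$.
\item \emph{Conjunction} of two switches takes exit 1 when both do, and exit 0
for the other three pairs of exits. Here $P=P_1P_2$ and $Q=P_1P_2-2b_1b_2$, so
\begin{equation}
\label{eq:and}
y=\tfrac12\bigl[(1+y_1)+(1-y_1)\,y_2\bigr].
\end{equation}
\end{enumerate}
It suffices to treat $s=-1$. Indeed, the agreement of two switches with target
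$-1$ and accuracy $r+2$ has target $+1$ and accuracy $r$.

\medskip\noindent\emph{Continuous distributions.}
For a single variable whose weights have direction $\vartheta$, we have
$\ln|y|=\ln|\tan(\pi/4-\vartheta)|$. This function of $\vartheta$ takes each
value four times, and its derivative has magnitude at least 2. Hence $\ln|y|$
has a bounded density. It is symmetric, because negating $w(x)$ exchanges $P$
and $Q$.

Now take the parity of $k\ge2$ variables, and put $\eta=\ln|y|$. This is a
sum of $k$ independent copies of that symmetric variable. The characteristic
function $\chi$ of one copy is square integrable, and $|\chi|<1$ away from
$0$. The density of $\eta$ is therefore at most
$c_k=\frac1{2\pi}\int|\chi|^k$, which tends to $0$ by dominated convergence.

We claim that, uniformly over nonzero reals $\alpha$ and $\beta$,
\begin{equation}
\label{eq:moment}
\Ex\,\bigl||\alpha|-|\beta y|\bigr|^{-1/2}
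\le\bigl(\tfrac12+O(c_k)\bigr)\min(|\alpha|,|\beta|)^{-1/2}.
\end{equation}
To see this, let $\eta_0=\ln|\alpha/\beta|$ and note that
\[
\bigl||\alpha|-|\beta y|\bigr|\ge
\min(|\alpha|,|\beta|)\,\max(1,e^{\eta})\,\bigl(1-e^{-|\eta-\eta_0|}\bigr).
\]
The function $h(t)=(1-e^{-|t|})^{-1/2}-1$ is nonnegative and integrable. The
product of the last two factors, raised to the power $-1/2$, is at most
$\max(1,e^\eta)^{-1/2}+h(\eta-\eta_0)$. The first term has expectation at most
$\frac12+2c_k$, and the second at most $c_k\int h$. This proves the claim.

Form the conjunction of two such parity switches. In~\eqref{eq:and}, fix
$y_1$ and apply~\eqref{eq:moment} to $y_2$, with $\alpha=1+y_1$ and
$\beta=1-y_1$. Since $\min(|\alpha|,|\beta|)=\bigl|1-|y_1|\bigr|$, we can then
apply~\eqref{eq:moment} to $y_1$ with $\alpha=\beta=1$. The conjunction thus
satisfies
\[
\Ex\,|y|^{-1/2}\le\sqrt2\,\bigl(\tfrac12+O(c_k)\bigr)^2\le\tfrac12
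\]
for a large enough constant $k$. The parity of $t$ copies of this switch has
$\Ex|y|^{-1/2}\le2^{-t}$. By Markov's inequality, $|y|\ge2^t$ except with
probability $2^{-t/2}$. Almost surely $P\ne0$. Since $a=P(1+y)/2$ and
$b/a=-1+2/(1+y)$, the choice $t=2r+2$ suffices.

\medskip\noindent\emph{The distribution \Limits.}
The agreement of two variables has a ratio $\rho=b/a$ that is a signed power
of $10^{18}$. This ratio equals $-1$ with positive probability. The
conjunction of two such switches has
\[
P=a_1a_2(1+\rho_1)(1+\rho_2),\qquad
Q=a_1a_2(1+\rho_1+\rho_2-\rho_1\rho_2).
\]
So $P=0$ with positive probability. Four signed powers of $10^{18}$ sum to zero
only if they cancel in pairs. The three pairings of the terms of $Q$ would
require $\rho_1=-1=1$, or $\rho_2=-1=1$, or $\rho_1^2=-1$. Hence $Q$ is never
zero. The parity of $O(r)$ copies has $Q\ne0$, and it has $P=0$ except with
probability $2^{-r}$. In that case $b=-a\ne0$.
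\end{proof}

\section{Level-by-Level Evaluation}
\label{sect:local}

\subsection{A Model Covering All Representations}

A \emph{local evaluator} for diagrams with $n$ variables and width at most $W$
consists of $n$ processors in a row. Processor $j$ is given layer $j$. Every
processor is given all of the weights and a shared source of randomness, and
has unlimited memory and computing power. One processor is active at a time,
starting with processor $n$. The active processor either announces the answer,
or passes control to a neighbor together with a message. Messages come from a
fixed prefix-free set of nonempty bit strings.

The \emph{traffic} of a run is the total length of its messages. The
\emph{precision} of the evaluator is the largest expected traffic over all
diagrams, divided by $nW$. The evaluator \emph{finds the sign} if, for every
diagram $\phi$, it announces the sign of $w(\phi)$ with probability at least
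$2/3$. Both the expectation and the probability are over the weights and the
shared randomness.

One bottom-up pass that stores a $p$-bit value at each node has precision
$O(p)$, whatever the values mean. The precisions of successive passes add.
The model therefore includes floating-point, interval, rational, and residue
arithmetic, as well as Bryant's hybrid of these. It also includes top-down
sensitivity passes, separate precisions for separate nodes, and joint
encodings of a whole level. For nonnegative weights from a fixed range of
magnitudes, Bryant's theorem~\cite{bryant} gives $D$ digits with precision
$O(D+\log n)$.

\subsection{The Trace of a Triangular Product}

Let $V$ be even. Alice holds vectors $u_0,\ldots,u_{V-1}\in\{0,1\}^K$, and Bob
holds vectors $v_0,\ldots,v_{V-1}\in\{0,1\}^K$. These define the $K\times K$
integer matrix
\[
Z=\sum_{i=0}^{V-1}(-1)^i\,u_iv_i^{\mathsf T}.
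\]
Call the input $(u,v)$ \emph{triangular} if $Z_{kl}=0$ whenever $k>l$.

\begin{lemma}
\label{lem:trace}
Suppose $K\log V\le V/2$. A public-coin protocol that finds $\tr Z$ with
probability at least $2/3$ on every triangular input exchanges at least
$KV/4-3$ bits in the worst case.
\end{lemma}

\begin{proof}
First, triangular inputs are not too rare. For uniform $(u,v)$, consider the
entries below the diagonal in the sum of $u_iv_i^{\mathsf T}$ over even $i$,
and in the sum over odd $i$. These two arrays are independent and identically
distributed. Each takes at most $(V/2+1)^{K(K-1)/2}\le2^{KV/4}$ values. They
are therefore equal with probability at least $2^{-KV/4}$.

Next, let $G(u,v)=(-1)^{\tr Z}$ for triangular inputs and $G(u,v)=0$ otherwise.
Write $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$. Let $\Theta$ be a random
$K\times K$ matrix with zeros above the diagonal, $1/2$ on the diagonal, and
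independent uniform entries from $[0,1)$ below it. Averaging over those
entries enforces triangularity, and so
\begin{equation}
\label{eq:fourier}
G(u,v)=\Ex_\Theta\,\mathbf e\Bigl(\sum_{k,l}\Theta_{kl}Z_{kl}\Bigr)
=\Ex_\Theta\prod_{i=0}^{V-1}
\mathbf e\bigl((-1)^iu_i^{\mathsf T}\Theta v_i\bigr).
\end{equation}

Fix $\Theta$, and consider the matrix $H(p,q)=\mathbf e(p^{\mathsf T}\Theta q)$
indexed by $p,q\in\{0,1\}^K$. The inner product of its rows $p\ne p'$ is
\[
\prod_{l=1}^K\Bigl[1+\mathbf e\Bigl(\sum_{k\ge l}(p_k-p'_k)\Theta_{kl}\Bigr)\Bigr].
\]
For the largest $l$ with $p_l\ne p'_l$, the inner sum is $\pm1/2$, and the
factor vanishes. Thus the rows are orthogonal, and $H$ has spectral norm
$2^{K/2}$. By~\eqref{eq:fourier}, $G$ is an average of tensor products of $V$
such matrices or their conjugates. Its spectral norm is at most $2^{KV/2}$.

It follows that the sum of $G$ over any rectangle has magnitude at most
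$2^{KV/2}\cdot2^{KV}$. There are at least $2^{2KV-KV/4}$ triangular inputs.
Under the uniform distribution on them, every rectangle therefore has
correlation at most $2^{-KV/4}$ with $(-1)^{\tr Z}$.

Given a protocol with $t$ bits, append the parity of its answer to the
transcript. Some choice of the coins makes this parity correct on at least
$2/3$ of the triangular inputs. The transcripts partition the inputs into at
most $2^{t+1}$ rectangles, and hence $1/3\le2^{t+1-KV/4}$.
\end{proof}

\subsection{Encoding the Trace in a Diagram}

Fix an admissible $\mu$ and a constant $c\ge1$. Let $n$ be large, and let
$n\le W\le n^c$. Implied constants may depend on $\mu$ and $c$.

\begin{lemma}
\label{lem:diagram}
There are $K=\Theta(n/\log^2n)$, an even $V=\Theta(W)$, and a function
$\Lambda$ of the weights alone, such that the following holds. For every
triangular $(u,v)$ and every odd integer $\theta$ with $|\theta|\le KV$, there
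is a diagram $\phi$ with $n$ variables and width at most $W$ such that:
\begin{enumerate}
\item Its layers form three consecutive groups with fixed boundaries. The top
group depends only on $(v,\theta)$. The middle group is fixed and has at least
$n/2$ layers. The bottom group depends only on $u$.
\item With probability $1-O(1/n)$, we have $\Lambda\ne0$, and $w(\phi)/\Lambda$
has the same sign as $2\tr Z-\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the largest power of two with $4CV\le W$, for the constant $C$ of
Lemma~\ref{lem:switch}. Let $R$ be the least power of two with $R\ge n^3V$.
For a value $K\le n$ to be fixed below, put $\ell=(K+1)\log R$. For
$0\le i<V$ define
\[
A_i=\sum_{k=1}^K u_{ik}R^k,\qquad B_i=2\sum_{l=1}^K v_{il}R^{K-l}.
\]
For $V\le i<2V$ put $A_i=R^K$ and $B_i=0$, with one exception: $B_i=|\theta|$
for the index $i\in\{V,V+1\}$ that satisfies $(-1)^i|\theta|=-\theta$. All of
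these integers are below $2^\ell$.

\medskip\noindent\emph{The construction.}
The diagram first reads an index $0\le i<2V$ in binary, and remembers it. It
then runs $\Num(B_i)$ on a block of $\ell$ variables. Next it reads a block of
padding variables, rejecting unless all are true. Finally it runs $\Num(A_i)$
on another block of $\ell$ variables. Each node is named by the index bits
read so far and the state of the current $\Num$ diagram. The names do not
depend on the inputs, and there are at most $4V$ per level.

Replace each index variable by a switch of accuracy $2\ell$. The target is
$-1$ for the least significant bit and $+1$ for the others. Replace each
variable of the two $\Num$ blocks by a switch with target $+1$ and the much
lower accuracy $\lceil\log(2\ell R)\rceil=O(\log n)$.

The width is now at most $4CV\le W$. The switches use
$O(\ell\log n)=O(K\log^2n)$ variables. Choose $K=\Theta(n/\log^2n)$ so that
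this is at most $n/2$, and let the padding take up the rest. This gives the
first property.

\medskip\noindent\emph{The count.}
All switches meet their accuracy, except with probability $O(1/R)$. Assume
that they do. Let $\Lambda$ be the product of the values $a$ of the switches
for all replaced variables and the weights $w(x)$ of the padding variables.
Almost surely $\Lambda\ne0$. Dividing by $\Lambda$ gives each exit 0 the
weight $1$ and each exit 1 the weight $b/a$.

Index $i$ then has weight $(-1)^i+e_i$, where
$|e_i|\le2\log(2V)\,2^{-2\ell}\le R^{-K-1}$. Each assignment to a $\Num$ block
has weight within $1/R$ of $1$. Hence each set $E_j$ has weight $2^j$, up to a
relative error of $1/R$. This error does not depend on $i$. For $i<V$, the two
$\Num$ diagrams therefore have weights
\[
\hat A_i=\sum_k u_{ik}\tau_k,\qquad \hat B_i=2\sum_l v_{il}\sigma_l,
\]
where $\tau_k=R^k(1+O(1/R))$ and $\sigma_l=R^{K-l}(1+O(1/R))$ are the same for
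all $i$. Summing over the index gives
\[
\frac{w(\phi)}{\Lambda}
=2\sum_{k,l}Z_{kl}\,\tau_k\sigma_l
+\sum_{i<V}e_i\hat A_i\hat B_i
-\theta R^K\bigl(1+O(1/R)\bigr).
\]
In the first sum, the terms with $k>l$ vanish exactly, whatever the errors in
$\tau_k$ and $\sigma_l$. The diagonal terms contribute
$2R^K\tr Z+O(KVR^{K-1})$. The terms with $k<l$ contribute $O(K^2VR^{K-1})$.
The second sum is $O(VR^{K-2})$, since $\hat A_i=O(R^K)$ and
$\hat B_i=O(R^{K-1})$. Therefore
\[
\frac{w(\phi)}{\Lambda R^K}=2\tr Z-\theta+O(K^2V/R)=2\tr Z-\theta+O(1/n).
\]
The integer $2\tr Z-\theta$ is odd, and so it determines the sign.
\end{proof}

\subsection{The Precision Required}

The preceding lemmas yield our main result.

\begin{theorem}
\label{thm:local}
Fix an admissible weight distribution and a constant $c\ge1$, and let
$n\le W\le n^c$. Every local evaluator that finds the sign for diagrams with
$n$ variables and width at most $W$ has precision $\Omega(n/\log^4n)$. A single
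pass with precision $O(n)$ finds the sign.
\end{theorem}

\begin{proof}
Suppose the expected traffic is at most $T$ on every diagram. Given a
triangular input and a threshold $\theta$, Alice and Bob run the evaluator on
the diagram of Lemma~\ref{lem:diagram}. They use public coins to draw the
weights, the evaluator's randomness, and one layer of the middle group. Bob
simulates the processors down to that layer, and Alice simulates the rest.

Only messages across the chosen boundary are sent. Their expected total length
is at most $2T/n$. With a flag to distinguish messages from the final answer,
the expected communication is $O(T/n+1)$. Both players know $\Lambda$. They
therefore learn whether $2\tr Z>\theta$ with probability at least $2/3-O(1/n)$.

Since $|\tr Z|\le KV/2$, binary search finds the trace with $O(\log n)$
thresholds. The players decide each one by a majority of $O(\log n)$
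independent runs, so that the total error is at most $1/10$. They give up if
the communication exceeds ten times the bound on its expectation, which adds
at most $1/10$ to the error. For large $n$ we have $K\log V\le V/2$, and
Lemma~\ref{lem:trace} gives
\[
(T/n+1)\log^2n=\Omega(KV)=\Omega(nW/\log^2n).
\]
Hence $T/(nW)=\Omega(n/\log^4n)$.

For the upper bound with \Limits, scale the weights to integers and compute
exactly. For a continuous distribution, scale each pair of weights to the unit
vector $(\cos\vartheta,\sin\vartheta)$. This preserves the sign, and every node
value now has magnitude at most $2^{n/2}$. Rounding each value to $p$
fractional bits changes the result by at most $n2^{n/2-p}$. If $\phi$ has no
model, the computed result is exactly zero.

Otherwise, note that the bounded density of $\vartheta$ gives
\[
\Ex\ln|f_0\cos\vartheta+f_1\sin\vartheta|\ge\ln\max(|f_0|,|f_1|)-O(1)
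\]
for any fixed child values $f_0$ and $f_1$. Induction along an accepting path
gives $\Ex\ln|w(\phi)|\ge-O(n)$. Apply Markov's inequality to the nonnegative
variable $\ln(2^{n/2}/|w(\phi)|)$. It shows that $|w(\phi)|\ge2^{-O(n)}$ with
probability $9/10$. Thus $p=O(n)$ suffices.
\end{proof}

The theorem also limits how far extra passes can replace memory. Suppose a
program reads the layers in order, $t$ times, with $S$ bits of memory and free
access to the weights and to random bits. It can be simulated with traffic
$O(ntS)$. To find the sign, it must therefore have $tS=\Omega(nW/\log^4n)$.
With a constant number of passes, it needs nearly as much memory as the
entire diagram. With nonnegative weights from a fixed range, one short number
per node of the current level is enough.

\section{Unrestricted Algorithms}
\label{sect:time}

Exact evaluation of a smooth d-DNNF of size $m$ over $n$ variables, with
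weights of bounded length, takes time $\tilde O(mn)$. We now give evidence
that inspecting the whole formula does not avoid this cost.

In the \emph{acceptance problem} with parameter $\delta>0$, we are given $N$
binary strings of length $d\le N^\delta$, and $N$ diagrams of width at most $d$
over $d$ variables. The question is whether some diagram accepts some string.
\begin{description}
\item[Hypothesis A.] There are no $\delta,\epsilon>0$ for which a
bounded-error algorithm solves this problem in time $O(N^{2-\epsilon})$.
\item[Hypothesis B.] There are no $\delta,\epsilon>0$ for which a
nondeterministic algorithm verifies its negative instances in time
$O(N^{2-\epsilon})$.
\end{description}
Orthogonal Vectors is the special case where each diagram is a conjunction of
negated variables. The Orthogonal Vectors conjecture in moderate
dimension~\cite{gao} therefore implies Hypothesis~A.

Both hypotheses also follow from the hardness of formula satisfiability, as
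in~\cite{ahvw}. Convert a polynomial-size formula with $k$ variables into a
width-5 branching program~\cite{barrington}. Each assignment to half of the
variables gives a string, with bits repeated as the program reads them. Each
assignment to the other half gives a diagram. If Hypothesis~A fails, then
satisfiability of such formulas can be decided in time $2^{(1-\Omega(1))k}$.
If Hypothesis~B fails, their unsatisfiability can be verified in that time.

We do not assume the Strong Exponential Time Hypothesis, which is refuted by
the recent subexponential algorithm for clauses of fixed width~\cite{eth}
(see also~\cite{aftereth}). We know of no refutation of Hypothesis~A or~B.

\subsection{Exact Counts with Unit Weights}

Williams~\cite{williams} packs a batch of evaluations into one polynomial by
interpolation. Chinese remaindering packs them into one model count.

\begin{lemma}
\label{lem:pack}
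Suppose we are given $N$ diagrams of width at most $d$ over $d$ variables, and
$q\le N$ strings of length $d$. In time $\tilde O(Nd^2)$ we can construct primes
$p_1,\ldots,p_q$ and a smooth decision-DNNF with size $\tilde O(Nd^2)$ and
$O(qd\log N)$ variables. Its number of models, reduced modulo $p_i$, is the
number of diagrams that accept string $i$.
\end{lemma}

\begin{proof}
Take the first $q$ primes above $N$. Their product has $\ell=O(q\log N)$ bits.
For each position $j$ and bit $e$, find $0\le C_{je}<2^\ell$ that is congruent
modulo $p_i$ to $1$ if string $i$ has bit $e$ at position $j$, and to $0$
otherwise. Fast Chinese remaindering takes time $\tilde O(\ell)$ for each
integer~\cite{vzgg}.

Give position $j$ its own block of $\ell$ fresh variables. Build $\Num(C_{j0})$
and $\Num(C_{j1})$ once over this block. Replace every node $g$ that tests
$x_j$ and has children $g_0,g_1$ by
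\[
\bigl(\obar{x}_j\land\Num(C_{j0})\land g_0\bigr)\lor
\bigl(x_j\land\Num(C_{j1})\land g_1\bigr).
\]
The model counts satisfy $\#g=C_{j0}\,\#g_0+C_{j1}\,\#g_1$. Modulo $p_i$, this
is the count of the child selected by string $i$. By induction, the count of
each root is congruent to $1$ if its diagram accepts string $i$, and to $0$
otherwise.

Join the $N$ roots by a decision tree on $\lceil\log N\rceil$ further
variables, which adds their counts. The number of accepting diagrams is at
most $N<p_i$. The total size is $O(Nd^2+d\ell)$.
\end{proof}

\begin{theorem}
\label{thm:exact}
Assume Hypothesis~A, and fix $0<\epsilon\le\gamma\le1$. No bounded-error
algorithm counts, in time $O(m^{1+\gamma-\epsilon})$, the models of every smooth
decision-DNNF with size at most $m$ and at most $m^\gamma$ variables.
\end{theorem}

\begin{proof}
Suppose one does. Put $\delta=\epsilon/16$ and $m=\lceil N^{1+3\delta}\rceil$.
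Split the strings of an acceptance instance into $O(N^{1-\gamma+\delta})$
batches of at most $\lceil N^{\gamma-\delta}\rceil$ strings. For each batch,
Lemma~\ref{lem:pack} gives a formula with size $\tilde O(N^{1+2\delta})\le m$
and $\tilde O(N^\gamma)\le m^\gamma$ variables. Count its models, repeating
$O(\log N)$ times to reduce the error. Then find all the residues in nearly
linear time~\cite{vzgg}. The total time is
\[
\tilde O\bigl(N^{1-\gamma+\delta}\,m^{1+\gamma-\epsilon}\bigr)
=\tilde O\bigl(N^{2-\epsilon+7\delta}\bigr)=O\bigl(N^{2-\epsilon/2}\bigr),
\]
which contradicts Hypothesis~A.
\end{proof}

An estimate with $D\ge n$ digits determines an unweighted count exactly. Under
Hypothesis~A, the time $\tilde O(mD)$ of Bryant's method for nonnegative
weights is therefore essentially optimal when $D=m^\gamma$.

\subsection{Guaranteed Signs with Mixed Weights}

Call an algorithm \emph{error-free} if every answer it gives is correct,
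whatever the weights and its random choices. It may run for a long time or
decline to answer. Interval arithmetic with a rational fallback is of this
kind.

\begin{theorem}
\label{thm:sign}
Assume Hypothesis~B, and fix $0<\epsilon\le\gamma\le1$. No error-free algorithm
finds the sign of $w(\phi)$ within time $O(m^{1+\gamma-\epsilon})$, with
probability at least $1/m$, for every smooth decision-DNNF $\phi$ with size at
most $m$ and at most $m^\gamma$ variables. This holds in each of two settings:
\begin{enumerate}
\item One literal has weight $-1$, and all others have weight $1$.
\item The weights are drawn from \Limits, and the probability includes this
draw.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the batches of Theorem~\ref{thm:exact}, but now guess each count and
verify it. Let $\psi$ be the formula for a batch, with $n'$ variables and $X$
models. No $\Num$ diagram accepts the all-zero assignment, and so $X<2^{n'}$.
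Add a free variable to obtain $\psi'$ with $2X$ models. For an odd
$0<\theta<2^{n'+1}$, build $\Num(\theta)$ over the variables of $\psi'$, and let
\[
\phi_\theta=(\obar{z}\land\psi')\lor(z\land\Num(\theta))
\]
for a fresh variable $z$. With $w(z)=-1$ and all other weights $1$, its count
is $2X-\theta$.

Guess $0\le X'<2^{n'}$. Check that the count is negative for $\theta=2X'+1$
and, unless $X'=0$, positive for $\theta=2X'-1$. For each check, guess random
choices that make the algorithm answer in time. Since the algorithm is
error-free, the checks can succeed exactly when $X'=X$.

In the second setting, replace each variable by an exact switch from
Lemma~\ref{lem:switch}, with target $-1$ for $z$ and $+1$ otherwise. Accuracy
$O(\log N)$ makes the probability that any switch fails smaller than $1/m$. The
size and the number of variables grow by a factor $O(\log N)$, and remain
within their bounds. Some weights then make every switch exact and also let
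the algorithm answer in time. Guess these weights, and check the switches by
exact evaluation. The count is $2X-\theta$ times the product of the values $a$,
whose sign is known.

In either setting we verify all residues in total time $O(N^{2-\epsilon/2})$,
which contradicts Hypothesis~B.
\end{proof}

\subsection{Algorithms That May Err}

The last proof depends on the guarantee, since an algorithm that may err can
check a guessed count modulo a random prime. For such algorithms we have a
different obstacle.

In the \emph{max-plus problem}, the input consists of integers
$f_0,\ldots,f_{N-1}$, $g_0,\ldots,g_{N-1}$, and $h_0,\ldots,h_{2N-2}$ from
$[0,N)$. The task is to find $M=\max_{i,j}(f_i+g_j+h_{i+j})$. Truly subquadratic
time for max-plus convolution was reached only in 2026~\cite{avw}, and we know
of no nearly linear algorithm for finding $M$.

\begin{theorem}
\label{thm:maxplus}
Let the weights be drawn from \Limits, or from \Uniform\ with digits read on
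demand. Let $\kappa\ge1$. Suppose a randomized algorithm runs in time
$O(m^\kappa)$ and, for every smooth d-DNNF of size $m$, finds one digit of the
count with probability at least $9/10$. Then, for every $\epsilon>0$, the
max-plus problem has a bounded-error algorithm with time $O(N^{\kappa+\epsilon})$.
\end{theorem}

\begin{proof}
Let $R$ be the least power of two with $R\ge8N^2$, and let $\ell=N\log R$. Put
$F_i=R^{f_i}$, $G_j=R^{g_j}$, and $H_s=R^{h_s}$, with zeros outside the given
ranges. The sum $S=\sum_{i,j}F_iG_jH_{i+j}$ lies between $R^M$ and $N^2R^M$.
Knowing $S$ within a factor 2 therefore determines $M$.

Fix a large constant $k$, and let $t=\lceil\log_kN\rceil$. Polynomials of degree
below $k$ can be multiplied by evaluating at $2k-1$ integers and
interpolating. For some integer $\lambda\ge1$, this expresses
$\lambda\sum_{i,j<k}F_iG_jH_{i+j}$ as a sum of $2k-1$ products of three integer
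linear forms, one in each sequence. Apply this identity to each of the $t$
base-$k$ digits in turn, indexing $H$ by digit sums without carries. We obtain
a circuit for $\lambda^tS$ of width at most $(2k-1)^t$ in each of its parts. It
has $t$ linear layers for each sequence, one layer of triple products, and $t$
linear layers for the final sum. Each linear gate is a signed sum of $O(1)$
gates of the preceding layer, with repetitions allowed.

Give each linear layer $O(1)$ fresh \emph{selector} variables, one of which has
a literal of weight $-1$. All other weights are $1$. Turn each linear gate into
a decision tree on these variables that selects a summand and its sign. Turn
products into conjunctions. Represent the nonzero inputs by the sets $E_j$, over
three separate blocks of $\ell$ variables. All the $E_j$ together have size
$O(\ell)$, because their prefixes of negated variables and their suffixes of
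free variables can be shared. The resulting smooth formula has count
$\lambda^tS$.

Choose switches of accuracy $4\ell$ for the selectors, and of accuracy
$O(\log N)$ for the other variables. This time, replace the literals $\obar{x}$
and $x$ by the two formulas that describe the exits of the switch. These
formulas are shared among all occurrences. We obtain a smooth d-DNNF of size
$\tilde O((2k-1)^t+N)$, which is $O(N^{1+\epsilon/\kappa})$ for large $k$.

With probability $1-o(1)$ all switches meet their accuracy. Divide the count by
the product $\Lambda$ of their values $a$. Each input is then within $1\%$ of its
intended value. With exact selectors, the circuit identity would give
$\lambda^tS$ within $4\%$, because all terms of $S$ are nonnegative. To account
for the selectors, expand the circuit into $N^{O(1)}$ signed products of three
inputs. Each has magnitude at most $2^{3\ell+1}$, and each changes by a relative
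amount $O(t2^{-4\ell})$. The total change is $o(1)$, while $\lambda^tS\ge1$.

Run the algorithm on this formula. Run it again, with the same weights, on the
conjunction of all the exit-0 formulas, whose count is $\Lambda$. With
probability at least $4/5-o(1)$, the ratio of the two answers gives $\lambda^tS$
within a factor 2.
\end{proof}

\section{Conclusions}
\label{sect:conclusion}

With nonnegative weights, a logarithmic number of bits per node is enough for
an accurate count. With mixed weights, even random ones, every level-by-level
method needs a nearly linear number on some diagrams. The success of short
numbers in experiments must therefore rest on properties of the benchmark
formulas as well as on the randomness of the weights. A general evaluator of
this kind needs a fallback nearly as costly as exact arithmetic.

Three questions remain open. Theorem~\ref{thm:local} requires width at least
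$n$, and we have not determined the precision needed for narrow diagrams with
continuous random weights. Our bounds on running time are all conditional.
Finally, for mixed weights and algorithms that may err, we have a reduction
from the max-plus problem but no tight time bound.

\begin{thebibliography}{99}\small

\bibitem{ahvw} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and
R.~Williams. Simulating branching programs with edit distance and friends.
\emph{STOC}, 2016.

\bibitem{avw} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and
truly subcubic APSP via triangles in sparse lopsided graphs.
arXiv:2610.06783, 2026.

\bibitem{barrington} D.~A. Barrington. Bounded-width polynomial-size branching
programs recognize exactly those languages in $\mathrm{NC}^1$.
\emph{J. Comput. Syst. Sci.} 38, 1989.

\bibitem{bryant} R.~E. Bryant. Numerical considerations in weighted model
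counting. arXiv preprint, August 2025.

\bibitem{chavira} M.~Chavira and A.~Darwiche. On probabilistic inference by
weighted model counting. \emph{Artificial Intelligence} 172, 2008.

\bibitem{map} A.~Darwiche and P.~Marquis. A knowledge compilation map.
\emph{J. Artif. Intell. Res.} 17, 2002.

\bibitem{ddh} J.~Demmel, I.~Dumitriu, and O.~Holtz. Toward accurate polynomial
evaluation in rounded arithmetic. arXiv:math/0508350, 2005.

\bibitem{gao} J.~Gao, R.~Impagliazzo, A.~Kolokolova, and R.~Williams.
Completeness for first-order properties on sparse structures with algorithmic
applications. \emph{SODA}, 2017.

\bibitem{vzgg} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra},
3rd edition, Chapter 10. Cambridge University Press, 2013.

\bibitem{hhl} H.~Hatami, K.~Hosseini, and S.~Lovett. Sign rank vs discrepancy.
\emph{CCC}, 2020.

\bibitem{aftereth} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi.
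After ETH: Foundations of subexponential parameterized algorithms.
arXiv:2612.03668, 2026.

\bibitem{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem{mei} J.~Mei, M.~Bonsangue, and A.~Laarman. Simulating quantum circuits
by model counting. \emph{CAV}, 2024.

\bibitem{nisan} N.~Nisan. The communication complexity of threshold gates. In
\emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume 1, 1993.

\bibitem{eth} OpenAI. The Exponential Time Hypothesis is false. Preprint,
October 2026.

\bibitem{sunwang} X.~Sun and C.~Wang. Randomized communication complexity for
linear algebra problems over finite fields. \emph{STACS}, 2012.

\bibitem{skolem} G.~Van den Broeck, W.~Meert, and A.~Darwiche. Skolemization for
weighted first-order model counting. \emph{KR}, 2014.

\bibitem{williams} R.~Williams. Strong ETH breaks with Merlin and Arthur: Short
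non-interactive proofs of batch evaluation. \emph{CCC}, 2016. arXiv:1601.04743.

\bibitem{yuval} G.~Yuval. An algorithm for finding all shortest paths using
$N^{2.81}$ infinite-precision multiplications. \emph{Inf. Process. Lett.} 4, 1976.

\end{thebibliography}

\end{document}
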